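\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M^d}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J_n}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{A Pointwise Kuznetsov Inequality for Weak Physics-Informed
Neural Networks on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak physics-informed neural networks (wPINNs) approximate entropy solutions by minimizing a sampled entropy residual. For geometry-compatible conservation laws on a closed $d$-dimensional manifold, Zhou and Shi proved that $n$ samples give a terminal $L_1$ error of order $n^{-1/(d+2)}$, up to logarithms and a localization bias. We give a short proof of this theorem. The doubling of variables is carried out at a single space-time point, with a remainder that does not depend on the network. The resulting inequality can be averaged directly over the quadrature points, so the residual never has to be estimated uniformly over the network class. The approximating network is an explicit sum of hat functions on an ambient grid. We recover the original rate, confidence level and network sizes, for bounded and unbounded weights. Moreover, constant depth suffices, the localization constant enters linearly, and only the bias of the minimizer itself appears.
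\end{abstract}

\section{Introduction}

Physics-informed neural networks solve a differential equation by making its residual small at sampled points. Solutions of nonlinear conservation laws develop shocks, where the pointwise residual has no meaning. De Ryck, Mishra and Molinaro~\cite{DMM} therefore introduced wPINNs, which penalize the worst violation of Kruzkov's entropy inequalities~\cite{Kru} over a family of test functions. Their analysis rests on the doubling of variables, which Kuznetsov~\cite{Kuz} turned into a method for error estimates. On manifolds, well-posedness is due to Ben-Artzi and LeFloch~\cite{BL}, and Kuznetsov's method was developed in~\cite{LNO,ALN}.

Zhou and Shi~\cite[Theorem~1]{ZS} obtained a convergence rate for wPINNs on manifolds that accounts for Monte Carlo quadrature. Their proof builds an approximating network from charts, averaged Taylor polynomials and approximate multiplication. It proves stability for the exactly integrated residual at every time horizon. It then passes to the sampled residual through a Bernstein condition, local Rademacher complexities, Dudley's integral, a critical radius and peeling.

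Later rates concern other estimators. In a revision of~\cite{ZS}, Shi, Tong and Zhou~\cite{STZ} sample the centers of the test functions and integrate each local residual exactly. Their loss is an average of nonnegative terms, and this gives a fast sampling rate. Cao, Li and Li~\cite{CLL} treat piecewise smooth Euclidean solutions with a different, exactly integrated loss.

This paper proves the theorem of~\cite{ZS} for its original estimator. There are three simplifications.
\begin{itemize}
\item \emph{Stability is pointwise.} We double the variables but integrate only in those of the entropy solution. The resulting inequality holds for every quadrature measure. It uses only the final horizon, and it needs no parallel transport.
\item \emph{Only $|v-u^*|$ has to generalize.} Here $v$ is a network and $u^*$ is the entropy solution. It is enough to compare sample and population means of this nonnegative function, with fixed weights, up to a factor of two. One symmetrization does this, and it replaces the whole localized complexity analysis.
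\item \emph{The approximating network is explicit.} It is a piecewise linear function on a grid in the ambient space. Its error is controlled by the oscillation estimate that is already needed for stability.
\end{itemize}
Apart from basic calculus on manifolds and for $BV$ functions, we use three outside results: the well-posedness theorem of~\cite{BL}, Hoeffding's inequality, and Warren's bound on sign patterns of polynomials. Each is stated where it is needed. No result of~\cite{ZS,STZ} is assumed.

Section~\ref{sec:main} gives the setting and the main theorem. Sections~\ref{sec:approx}--\ref{sec:quad} state the approximation, stability and quadrature estimates, and Section~\ref{sec:proof} combines them. The Appendix proves the three estimates.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Geometry-Compatible Conservation Laws}

Let $\M\subset\R^D$, $d\ge2$, be a smooth, closed, oriented, isometrically embedded manifold. Tangent vectors are regarded as vectors of $\R^D$. We write $|x-y|$ for the Euclidean distance, $dx$ for the Riemannian volume and $\|\cdot\|_1$ for the norm of $L_1(\M)$. Put $\Z=\M\times[0,T]$, $A_0=\operatorname{Vol}(\M)$ and $A_T=TA_0$. Consider
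\begin{equation}\label{eq:pde}
\partial_tu+\operatorname{div}f_x(u)=0,\qquad
u(\cdot,0)=u_0\in L_\infty(\M)\cap BV(\M).
\end{equation}
The flux $f_x(c)\in T_x\M$ is smooth and geometry-compatible, meaning that $\operatorname{div}f_x(c)=0$ for each constant $c$. Set $V=TV(u_0)$ and fix $M\ge\|u_0\|_{L_\infty}$.

Constants denoted by $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the embedded manifold, $f$, $M$ and $T$. For $x,y\in\M$ and $|c|\le M$, smoothness gives
\begin{equation}\label{eq:flux}
|\partial_uf_x(c)|\le\mathrm{Lip}_f,\qquad
|\partial_uf_x(c)-\partial_uf_y(c)|\lesssim|x-y|.
\end{equation}
The Kruzkov flux and the residual density are
\begin{align}
F_x(p,c)&=\operatorname{sgn}(p-c)\bigl(f_x(p)-f_x(c)\bigr)
=\int_{\min(p,c)}^{\max(p,c)}\partial_uf_x(q)\,dq,\label{eq:F}\\
r(v,\xi,c)&=-|v-c|\,\partial_t\xi-F_x(v,c)\cdot\nabla\xi.\notag
\end{align}
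The field $F_x(p,c)$ is symmetric in $(p,c)$ and divergence-free in $x$.

\begin{proposition}[{\cite[Definition~3.3 and Theorem~4.4]{BL}}]
The entropy solution $u^*$ of \eqref{eq:pde} satisfies $|u^*|\le M$ and
\begin{equation}\label{eq:entropy}
\int_\Z r(u^*,\xi,c)\,dx\,dt\le0
\end{equation}
for all $c\in\R$ and all smooth $\xi\ge0$ vanishing near $t=0$ and $t=T$. Moreover,
\begin{equation}\label{eq:bv}
TV(u^*(t))\lesssim1+V,\qquad
\|u^*(t)-u^*(s)\|_1\lesssim V|t-s|,\qquad s,t\in[0,T].
\end{equation}
\end{proposition}

By mollification, \eqref{eq:entropy} extends to $C^1$ test functions. Fix a compact interval $\mathcal C\subset[-M,M]$ containing the essential range of $u^*$. We use a Borel representative $u^*:\Z\to\mathcal C$ that satisfies \eqref{eq:bv} at all times and has $u^*(\cdot,0)=u_0$ almost everywhere.

\subsection{Neural Networks}

Let $\sigma_b(y)=(y-b)_+$, componentwise. The class $\F(L,W,S,B,M)$ consists of the functions
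\[
v(z)=W_\ell\,\sigma_{b_\ell}W_{\ell-1}\cdots W_1\,\sigma_{b_1}W_0z,
\qquad z=(x,t)\in\R^{D+1},
\]
that satisfy $|v|\le M$ and have $\ell\le L$ hidden layers of width at most $W$. At most $S$ weights and biases are nonzero, and each has modulus at most $B$.

\subsection{wPINNs on Manifolds}

We recall the estimator of~\cite{ZS}. Let $\lambda=(\alpha,\eta,h)$ with $0<\alpha\le\alpha_0$ and $0<4\eta<h<T/4$, where $\alpha_0$ is a small geometric constant. Define
\begin{gather*}
\rho_\eta(t)=\tfrac{15}{16\eta}\bigl(1-t^2/\eta^2\bigr)_+^2,\qquad
k_\alpha(z)=c_d\,\alpha^{-d}\bigl(1-|z|^2/\alpha^2\bigr)_+^2\quad(z\in\R^D),\\
\zeta(t)=2(t-1)_+^2-4(t-\tfrac32)_+^2+2(t-2)_+^2,\qquad
\chi_\tau(t)=\zeta(t/h)\,\zeta((\tau-t)/h),
\end{gather*}
where $c_d^{-1}=\int_{\R^d}(1-|z|^2)_+^2dz$. Both $\rho_\eta$ and $\zeta'$ are probability densities. The latter is bounded by $2$ and supported in $[1,2]$. The test family $\overline\Phi_\lambda$ consists of
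\[
\Phi_\tau^{y,s}(x,t)=\chi_\tau\Bigl(\frac{t+s}2\Bigr)\rho_\eta(t-s)\,k_\alpha(x-y),
\qquad y\in\M,\quad 4h\le\tau\le T,\quad 0\le s\le\tau .
\]
These functions are nonnegative, have Lipschitz first derivatives, and vanish unless $t,s\in[h/2,T-h/2]$. Set
\[
C_\lambda=1+\sup_{\xi\in\overline\Phi_\lambda}
\bigl(\|\partial_t\xi\|_\infty+\mathrm{Lip}_f\|\nabla\xi\|_\infty\bigr).
\]
For $\xi\in\overline\Phi_\lambda$, $c\in\mathcal C$ and $|v|\le M$ we have
\begin{equation}\label{eq:res}
|r(v,\xi,c)|\le2MC_\lambda,\qquad
|r(v,\xi,c)-r(u^*,\xi,c)|\le C_\lambda|v-u^*|,\qquad
h^{-1}\lesssim C_\lambda.
\end{equation}
The first two bounds follow from \eqref{eq:F}. The third holds because $\Phi_T^{y,T/2}(y,t)$ rises from $0$ to $\frac{15}{16}c_d\alpha^{-d}\eta^{-1}$ as $t$ runs over $[0,T/2]$.

Let $P$ and $P_0$ be the uniform probability measures on $\Z$ and on $\M\times\{0\}$. Let $P_n$ and $P_{0,n}$ be the empirical measures of $n$ independent samples from each, and write $Qg=\int g\,dQ$. The wPINN minimizes
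\[
\J(v)=A_0\,P_{0,n}|v-u_0|
+A_T^2\sup_{\xi\in\overline\Phi_\lambda,\ c\in\mathcal C}\bigl[P_n\,r(v,\xi,c)\bigr]_+ .
\]

\subsection{Main Results}

Let $\omega(v;h)=\sup\{\|v(t)-v(s)\|_1: s,t\in[0,T],\ |t-s|\le h\}$, and put
\[
b_\lambda(v)=\omega(v;h)+hV+\alpha(1+V).
\]
The class-wise bias of~\cite{ZS} is, with fixed constants $C_T,C'>0$,
\[
b_{\lambda,T}(\F)=C_T\sup_{v\in\F}
\bigl[\omega(v;C'\eta)+\omega(v;C'h)+(\eta+h)V+\alpha(1+V)\bigr].
\]
Since $\omega(v;\cdot)$ is nondecreasing and subadditive, $b_\lambda(v)\lesssim b_{\lambda,T}(\F)$ for all $v\in\F$.

\begin{theorem}\label{thm:main}
Let $a=1/(d+2)$ and $\eps_n=n^{-a}(\log n)^{4a}$. There is a constant $C_0\lesssim(1+V)^{d+1}$ with the following property. Fix $C_1>C_0$ and $B\in\{1,\infty\}$, and let $\F=\F(L,W,S,B,M)$, where the integers $L,W,S$ satisfy
\begin{equation}\label{eq:size}
C_0\le L\le C_1\log\eps_n^{-1},\qquad
C_0\le W\eps_n^{d+1}\le C_1,\qquad
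C_0\le S\eps_n^{d+1}\le C_1\log\eps_n^{-1}.
\end{equation}
Let $n\ge\max\{n_0,\alpha^{-1},\eta^{-1}\}$, where $n_0$ is sufficiently large and independent of $\lambda$. Then, with probability at least $1-\exp\bigl(-\frac14n^{1-2a}(\log n)^{8a}\bigr)$, every minimizer $u_n$ of $\J$ over $\F$ satisfies
\begin{equation}\label{eq:main}
\|u_n(T)-u^*(T)\|_1\lesssim C_\lambda\eps_n+b_\lambda(u_n).
\end{equation}
In particular,
\begin{equation}\label{eq:ZS}
\|u_n(T)-u^*(T)\|_1\lesssim C_\lambda^2\,n^{-a}(\log n)^{4a}+b_{\lambda,T}(\F).
\end{equation}
\end{theorem}

Estimate \eqref{eq:ZS} is \cite[Theorem~1]{ZS}. The upper bounds in \eqref{eq:size} are the network sizes stated there, because $\log\eps_n^{-1}=a\log(n(\log n)^{-4})$. The localization constant used there dominates our $C_\lambda$ up to a fixed factor. The same proof gives \cite[Corollary~1]{ZS}.

\begin{corollary}\label{cor:tm}
Let $C_{\rm tm}$ be a sufficiently large fixed constant, and let
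\[
\F_{\rm tm}=\{v\in\F:\ \omega(v;q)\le C_{\rm tm}(1+V)q\ \text{ for }0\le q\le T\}.
\]
Under the assumptions of Theorem~\ref{thm:main}, and with the same probability, every minimizer $u_n$ of $\J$ over $\F_{\rm tm}$ satisfies
\[
\|u_n(T)-u^*(T)\|_1\lesssim C_\lambda\eps_n+C_{\rm tm}(1+V)(\alpha+h).
\]
\end{corollary}

\begin{remark}
Once $\F$ contains the ramp $M\min\{t_+/h,1\}$, the bias $b_{\lambda,T}(\F)$ is at least $C_TMA_0$, and \eqref{eq:ZS} gives no decay. This is why we prove the stronger estimate \eqref{eq:main} and Corollary~\ref{cor:tm}. Their constants do not depend on $\lambda$, so the scales may also shrink with $n$.
\end{remark}

\paragraph{Error decomposition.}
We show that, with high probability, an explicit network $v^\circ\in\F_{\rm tm}$ and all $v\in\F$ satisfy
\begin{align}
\J(v^\circ)&\lesssim C_\lambda\eps_n,\label{eq:small}\\
\|v(T)-u^*(T)\|_1&\lesssim\J(v)+b_\lambda(v)+\eps_n/h.\label{eq:apost}
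\end{align}
Both statements concern the empirical loss. The population loss of $u_n$ is never estimated.

\section{Approximation Error Analysis}\label{sec:approx}

\begin{theorem}\label{thm:approx}
For every sufficiently small $\delta>0$ there is a network
\[
v_\delta\in\F\bigl(C,\,C\delta^{-(d+1)},\,C\delta^{-(d+1)},\,1,\,M\bigr)
\]
such that, for all $t,q\in[0,T]$,
\[
\|v_\delta(t)-u^*(t)\|_1\lesssim(1+V)\delta,\qquad
\omega(v_\delta;q)\lesssim(1+V)q.
\]
\end{theorem}

The proof, in Appendix~\ref{app:approx}, uses the hat functions of the Kuhn triangulation of $\R^{D+1}$. Their exact representation by ReLU networks is known; see~\cite{HLXZ,HK}. The intrinsic dimension appears because only $O(\delta^{-(d+1)})$ hats meet $\Z$.

\section{\texorpdfstring{Pointwise $L_1$-Stability Analysis}{Pointwise L1-Stability Analysis}}\label{sec:stab}

Define the time weights
\[
w_0(t)=\int_\R\frac1h\,\zeta'\Bigl(\frac{t+s}{2h}\Bigr)\rho_\eta(t-s)\,ds,
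\qquad w_T(t)=w_0(T-t).
\]
They are probability densities bounded by $2/h$, supported in $[0,3h]$ and $[T-3h,T]$ respectively. The same weights occur in the integrated estimate \cite[Theorem~3.2]{STZ}.

\begin{theorem}\label{thm:stab}
There is a Borel function $\Delta_\lambda:\Z\to[0,\infty)$ with
\begin{equation}\label{eq:Delta}
\Delta_\lambda\lesssim h^{-1},\qquad P\Delta_\lambda\lesssim\alpha(1+V)+\eta V,
\end{equation}
such that, for every Borel $v:\Z\to[-M,M]$ and every $(x,t)\in\Z$,
\begin{equation}\label{eq:point}
(w_T-w_0)(t)\,|v-u^*|(x,t)
\le\int_\Z r\bigl(v,\Phi_T^{y,s},u^*(y,s)\bigr)(x,t)\,dy\,ds+\Delta_\lambda(x,t).
\end{equation}
Consequently, for every choice of quadrature points,
\begin{equation}\label{eq:emp}
P_n\bigl(w_T|v-u^*|\bigr)\le P_n\bigl(w_0|v-u^*|\bigr)+A_T^{-1}\J(v)+P_n\Delta_\lambda.
\end{equation}
\end{theorem}

The remainder $\Delta_\lambda$ is the same function for all $v$, so its sample mean is controlled by a single application of Hoeffding's inequality. The proof is in Appendix~\ref{app:stab}.

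\section{Quadrature Error Analysis}\label{sec:quad}

Apart from the loss itself, \eqref{eq:emp} involves $v$ only through $|v-u^*|$. The following is therefore the only uniform estimate over networks that we need.

\begin{theorem}\label{thm:quad}
Let $n\ge2$, $L,W,S\in\{1,\dots,n\}$ and $1/n\le\eps\le1$. Let $Q_n$ be the empirical measure of $n$ independent samples from a probability measure $Q$ on $\Z$, and let $\kappa:\Z\to[0,1]$ be Borel. With probability at least $1-2n^{CLS}e^{-n\eps/3}$, all functions $g=\kappa|v-u^*|$ with $v\in\F(L,W,S,\infty,M)$ satisfy
\[
Qg\le2Q_ng+C\eps,\qquad Q_ng\le2Qg+C\eps.
\]
\end{theorem}

Relative deviation bounds of this kind go back to Vapnik and Chervonenkis; see~\cite{Hau}. Appendix~\ref{app:quad} gives a direct proof. It combines the layerwise counting of~\cite{BMM} with a shifted symmetrization in the spirit of~\cite{LRS,ZH}.

\section{Proof of Main Results}\label{sec:proof}

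\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tm}]
Write $\eps=\eps_n$. Let $v^\circ$ be the network of Theorem~\ref{thm:approx} with $\delta=\eps/(1+V)$. For $C_0$ and $C_{\rm tm}$ large enough, $v^\circ\in\F_{\rm tm}$. Also $\|v^\circ(t)-u^*(t)\|_1\lesssim\eps$ for all $t$.

\emph{Step 1: the good event.}
The parameters $(y,s,\tau,c)$ range over a bounded subset of $\R^{D+3}$. Since $\alpha^{-1},\eta^{-1},h^{-1}\le n$, the map $(y,s,\tau,c)\mapsto r(v^\circ,\Phi_\tau^{y,s},c)$ is $n^C$-Lipschitz in the supremum norm. Its image therefore contains an $\eps$-net $\mathcal N$ with at most $n^C$ elements.

Hoeffding's inequality~\cite{Hoe} states that a fixed bounded function $g$ satisfies
\begin{equation}\label{eq:hoeff}
Q_ng\le Qg+\eps\sup|g|
\end{equation}
except with probability at most $e^{-n\eps^2/2}$. We work on the event where
\begin{enumerate}
\item[(a)] \eqref{eq:hoeff} holds for $Q=P$ and each $g\in\mathcal N\cup\{\Delta_\lambda\}$, and for $Q=P_0$ and $g=|v^\circ-u^*|$;
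\item[(b)] the conclusion of Theorem~\ref{thm:quad} holds for $(Q,\kappa)=(P,hw_T/2)$, $(P,hw_0/2)$ and $(P_0,1)$.
\end{enumerate}
By \eqref{eq:size} and $n\eps^{d+2}=(\log n)^4$, we have $LS\log n\le C_1^2\,n\eps/\log n$, and $L,W,S\le n$ for large $n$. Also $n\eps^2\ge\sqrt n$. Hence, for $n\ge n_0$, the event fails with probability at most
\[
(n^C+2)e^{-n\eps^2/2}+6e^{-n\eps/6}\le e^{-n\eps^2/4}.
\]
This is the stated confidence level.

\emph{Step 2: proof of \eqref{eq:small}.}
By \eqref{eq:entropy} and \eqref{eq:res}, every $g\in\mathcal N$ satisfies $Pg\le C_\lambda P|v^\circ-u^*|\le CC_\lambda\eps$ and $|g|\le2MC_\lambda$. So (a) gives $P_ng\le CC_\lambda\eps$. Passing from the net to an arbitrary $r(v^\circ,\xi,c)$ costs at most $\eps$. By (a) again, $P_{0,n}|v^\circ-u^*|\lesssim\eps$. Thus $\J(v^\circ)\lesssim C_\lambda\eps$.

\emph{Step 3: proof of \eqref{eq:apost}.}
Fix $v\in\F$. Put $\mathcal E(t)=\|v(t)-u^*(t)\|_1$ and $\beta=b_\lambda(v)+\eps/h$. By \eqref{eq:bv} and the subadditivity of $\omega$, we have $|\mathcal E(t)-\mathcal E(s)|\lesssim b_\lambda(v)$ whenever $|t-s|\le3h$. Averaging against the densities $w_0$ and $w_T$ gives
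\begin{equation}\label{eq:ends}
\bigl|\mathcal E(\tau)-A_TP(w_\tau|v-u^*|)\bigr|\lesssim\beta,\qquad\tau\in\{0,T\}.
\end{equation}
Also $P_n\Delta_\lambda\lesssim\beta$, by (a) and \eqref{eq:Delta}. Applying \eqref{eq:ends}, (b) and \eqref{eq:emp} in turn,
\[
\mathcal E(T)\lesssim P(w_T|v-u^*|)+\beta
\lesssim P_n(w_T|v-u^*|)+\beta
\lesssim P_n(w_0|v-u^*|)+\J(v)+\beta.
\]
Applying (b), \eqref{eq:ends} and (b) in turn,
\[
P_n(w_0|v-u^*|)\lesssim P(w_0|v-u^*|)+\beta
\lesssim\mathcal E(0)+\beta
\lesssim P_{0,n}|v-u^*|+\beta\lesssim\J(v)+\beta.
\]
Together these prove \eqref{eq:apost}.

\emph{Step 4: conclusion.}
A minimizer $u_n$ over $\F$ or over $\F_{\rm tm}$ satisfies $\J(u_n)\le\J(v^\circ)$. Hence \eqref{eq:small}, \eqref{eq:apost} and $h^{-1}\lesssim C_\lambda$ give \eqref{eq:main} in both cases. Estimate \eqref{eq:ZS} follows from $C_\lambda\ge1$ and $b_\lambda(u_n)\lesssim b_{\lambda,T}(\F)$. The corollary follows from $\omega(u_n;h)\le C_{\rm tm}(1+V)h$.
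\end{proof}

\section*{Appendix}
Appendix~\ref{app:geo} contains the one geometric lemma of the paper. Appendices~\ref{app:stab}, \ref{app:approx} and~\ref{app:quad} prove the stability, approximation and quadrature estimates.

\appendix

\section{Notations and Geometric Estimates}\label{app:geo}

Write $\mathcal B(x,\alpha)=\{y\in\M:|y-x|\le\alpha\}$ and
\[
m_\alpha(x)=\int_{\M}k_\alpha(x-y)\,dy,\qquad
\osc_\alpha(x,t,s)=\alpha^{-d}\int_{\mathcal B(x,\alpha)}|u^*(y,s)-u^*(x,t)|\,dy.
\]
The following estimates are standard, and versions of them are also used in~\cite{ZS}.

\begin{lemma}\label{lem:geo}
If $\alpha_0$ is small enough, then for $0<\alpha\le\alpha_0$, $x\in\M$ and $s,t\in[0,T]$,
\begin{gather}
\operatorname{Vol}\mathcal B(x,\alpha)\asymp\alpha^d,\qquad
|m_\alpha(x)-1|+|\nabla m_\alpha(x)|\lesssim\alpha,\label{eq:mass}\\
\osc_\alpha(x,t,s)\lesssim1,\qquad
\|\osc_\alpha(\cdot,t,s)\|_1\lesssim\alpha(1+V)+V|t-s|.\label{eq:osc}
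\end{gather}
Here $\nabla m_\alpha$ is the gradient along $\M$.
\end{lemma}

\begin{proof}
Near $x$, the manifold is the graph over $T_x\M$ of a normal-valued map $N$ with $N(0)=0$ and $DN(0)=0$. By compactness, the size of this neighborhood and the bounds on $D^2N$ are uniform in $x$. So $\mathcal B(x,\alpha)$ lies in the patch $y=x+\alpha z+N(\alpha z)$, $z\in T_x\M$, $|z|\le1$, on which
\[
|y-x|^2/\alpha^2=|z|^2+O(\alpha^2),\qquad dy=\alpha^d\bigl(1+O(\alpha^2)\bigr)dz.
\]
This gives the volume estimate, and hence $\osc_\alpha\lesssim1$. The component of $y-x$ tangent at $x$ is $\alpha z$. Therefore
\begin{align*}
m_\alpha(x)&=c_d\int_{|z|\le1}(1-|z|^2)^2\,dz+O(\alpha^2),\\
\alpha\nabla m_\alpha(x)&=4c_d\int_{|z|\le1}z\,(1-|z|^2)\,dz+O(\alpha^2).
\end{align*}
The two leading terms equal $1$ and $0$, which proves \eqref{eq:mass}.

Next, for a convex open set $U\subset\R^d$ and $w\in BV(U)$,
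\[
\int_{U\cap(U-z)}|w(p+z)-w(p)|\,dp\le|z|\,|Dw|(U).
\]
For smooth $w$ this is the fundamental theorem of calculus, and the general case follows by strict approximation. Cover $\M$ by finitely many coordinate balls in which distances, volumes and total variations are comparable to the Euclidean ones. For small $\alpha_0$, any two points at distance at most $\alpha_0$ lie in a common ball. Integrating the last inequality over $|z|\le C\alpha$ and summing over the balls gives
\[
\|\osc_\alpha(\cdot,s,s)\|_1\lesssim\alpha\,TV(u^*(s)).
\]
Finally, $\osc_\alpha(x,t,s)\le\osc_\alpha(x,s,s)+C|u^*(x,s)-u^*(x,t)|$, so \eqref{eq:osc} follows from \eqref{eq:bv}.
\end{proof}

\section{The Pointwise Kuznetsov Inequality}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $(x,t)\in\Z$ and put $p=v(x,t)$. Write $K=k_\alpha(x-y)$ and
\[
\psi=\chi_T\Bigl(\frac{t+s}2\Bigr)\rho_\eta(t-s),\qquad
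\dot\psi=(\partial_t+\partial_s)\psi=\chi_T'\Bigl(\frac{t+s}2\Bigr)\rho_\eta(t-s).
\]
Since $T>4h$, we have $h\chi_T'(q)=\zeta'(q/h)-\zeta'((T-q)/h)$. Hence $\int_0^T\dot\psi\,ds=(w_0-w_T)(t)$.

\emph{Doubling.}
Let $I$ be the integral in \eqref{eq:point}, with $u^*=u^*(y,s)$:
\[
I=-\int_\Z\bigl[|p-u^*|\,K\,\partial_t\psi+\psi\,F_x(p,u^*)\cdot\nabla_xK\bigr]dy\,ds.
\]
The entropy inequality \eqref{eq:entropy} in the variables $(y,s)$, with level $p$ and test function $\psi K$, reads
\[
0\ge-\int_\Z\bigl[|p-u^*|\,K\,\partial_s\psi+\psi\,F_y(p,u^*)\cdot\nabla_yK\bigr]dy\,ds.
\]
Adding the two gives
\begin{equation}\label{eq:double}
I\ge-\int_\Z G\bigl(y,s,u^*(y,s)\bigr)\,dy\,ds,
\qquad G(y,s,c)=\dot\psi\,K\,|p-c|+\psi\,H(y,c),
\end{equation}
where
\begin{align}
H(y,c)&=F_x(p,c)\cdot\nabla_xK+F_y(p,c)\cdot\nabla_yK\label{eq:H1}\\
&=\bigl(F_x(p,c)-F_y(p,c)\bigr)\cdot(\nabla k_\alpha)(x-y).\label{eq:H2}
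\end{align}
In \eqref{eq:H2} the gradient is that of $\R^D$. The two forms agree because $F_x$ and $F_y$ are tangent at $x$ and $y$.

\emph{Freezing the level.}
By \eqref{eq:flux} and \eqref{eq:F}, the difference $F_x(p,c)-F_y(p,c)$ is $C|x-y|$-Lipschitz in $c\in\mathcal C$. Also $K\lesssim\alpha^{-d}$ and $|\nabla k_\alpha|\lesssim\alpha^{-d-1}$, and both vanish for $|x-y|>\alpha$. So, by \eqref{eq:H2}, $G$ is Lipschitz in $c$ with constant
\[
C\bigl(|\dot\psi|+\psi\bigr)\alpha^{-d}\,\mathbf 1_{\{|x-y|\le\alpha\}}.
\]
Replacing $u^*(y,s)$ in \eqref{eq:double} by the constant $c=u^*(x,t)$ therefore changes the integral by at most $C\int_0^T(|\dot\psi|+\psi)\osc_\alpha(x,t,s)\,ds$.

\emph{Integrating at the frozen level.}
For constant $c$, the second term of \eqref{eq:H1} integrates to zero in $y$, because $F_y(p,c)$ is divergence-free and $\M$ is closed. Thus
\begin{align*}
\int_\Z G(y,s,c)\,dy\,ds
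&=m_\alpha(x)\,|p-c|\int_0^T\dot\psi\,ds
+F_x(p,c)\cdot\nabla m_\alpha(x)\int_0^T\psi\,ds\\
&\le(w_0-w_T)(t)\,|p-c|+C\alpha\int_0^T\bigl(|\dot\psi|+\psi\bigr)ds,
\end{align*}
by \eqref{eq:mass}. Since $|p-c|=|v-u^*|(x,t)$, this proves \eqref{eq:point} with
\[
\Delta_\lambda(x,t)=C\int_0^T\bigl(|\dot\psi|+\psi\bigr)\bigl(\alpha+\osc_\alpha(x,t,s)\bigr)ds,
\]
which does not involve $v$.

The weight $|\dot\psi|+\psi$ vanishes for $|t-s|>\eta$. Its integral in $s$ is at most $2/h+1$, and its integral in $(t,s)$ is at most $2+T$. So \eqref{eq:Delta} follows from \eqref{eq:osc}.

Finally, average \eqref{eq:point} over the quadrature points. Since $u^*(y,s)\in\mathcal C$, the integral term becomes
\[
\int_\Z P_n\,r\bigl(v,\Phi_T^{y,s},u^*(y,s)\bigr)\,dy\,ds
\le A_T\sup_{\xi,c}\,[P_n\,r(v,\xi,c)]_+\le A_T^{-1}\J(v).
\]
This gives \eqref{eq:emp}.
\end{proof}

\section{Analysis of Approximation Error}\label{app:approx}

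\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Construction.}
For $z\in\R^{D+1}$ let
\[
\phi(z)=\Bigl(1-\max_i\,(z_i)_+-\max_i\,(-z_i)_+\Bigr)_+.
\]
This is the length of the set of $\theta\in[0,1)$ with $z+\theta(1,\dots,1)\in[0,1)^{D+1}$. Unit cubes tile space, so the functions $\phi_j(z)=\phi(z/\delta-j)$, $j\in\mathbb Z^{D+1}$, sum to one. Moreover, $\phi_j(z)>0$ implies $|z-\delta j|_\infty<\delta$, so at most $2^{D+1}$ of them are nonzero at any point.

Let $\Lambda$ be the set of $j$ for which $\phi_j$ is positive somewhere on $\Z$. By the volume estimate in \eqref{eq:mass}, $\Z$ is covered by $O(\delta^{-(d+1)})$ balls of radius $\delta$. Hence $|\Lambda|\lesssim\delta^{-(d+1)}$. For $j\in\Lambda$, let $x_j$ be the spatial component of a point of $\Z$ where $\phi_j>0$, and let $t_j=\min\{\delta j_{D+1},T\}\in[0,T]$. Let $\bar u_j$ be the mean of $u^*(\cdot,t_j)$ over $\mathcal B(x_j,\delta)$, and set
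\[
v_\delta=\sum_{j\in\Lambda}\bar u_j\,\phi_j.
\]
Then $|v_\delta|\le M$ on all of $\R^{D+1}$.

\emph{Error and time modulus.}
Let $(x,t)\in\Z$ and $\phi_j(x,t)>0$. Then $\mathcal B(x_j,\delta)\subset\mathcal B(x,\delta')$ with $\delta'=(2\sqrt D+1)\delta$, so
\[
|\bar u_j-u^*(x,t)|\lesssim\osc_{\delta'}(x,t,t_j).
\]
Also $t_j$ belongs to $\mathcal T(t)=\{\min\{\delta i,T\}:i\in\mathbb Z,\ |t-\delta i|<\delta\}$. This set does not depend on $x$, and it consists of at most two times, each within $\delta$ of $t$. Since $\sum_{j\in\Lambda}\phi_j=1$ on $\Z$,
\[
v_\delta-u^*=\sum_{j\in\Lambda}(\bar u_j-u^*)\phi_j,\qquad
\partial_tv_\delta=\sum_{j\in\Lambda}(\bar u_j-u^*)\,\partial_t\phi_j.
\]
The first identity holds everywhere on $\Z$ and the second almost everywhere. We have $|\partial_t\phi_j|\le1/\delta$, and $\partial_t\phi_j=0$ almost everywhere on $\Z\cap\{\phi_j=0\}$. So both $|v_\delta-u^*|$ and $\delta|\partial_tv_\delta|$ are bounded by $C\sum_{s\in\mathcal T(t)}\osc_{\delta'}(x,t,s)$. By \eqref{eq:osc}, $\|v_\delta(t)-u^*(t)\|_1\lesssim(1+V)\delta$ for every $t$, and $\|\partial_tv_\delta(t)\|_1\lesssim1+V$ for almost every $t$. Integrating the latter in time bounds $\omega(v_\delta;q)$.

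\emph{Realization.}
For $p,q\ge0$ we have $p=p_+$ and $\max\{p,q\}=p_++(q-p)_+$. Hence
\[
\delta\,\bar u_j\phi_j(z)=\bar u_j\Bigl(\delta-\max_i\,(z_i-\delta j_i)_+-\max_i\,(\delta j_i-z_i)_+\Bigr)_+
\]
is a ReLU network whose architecture depends only on $D$. Let $\ell$ be its number of hidden layers. Its parameters are bounded by a constant $R\ge1$ independent of $\delta$ and $j\in\Lambda$. In parallel, these networks compute $\delta v_\delta$ with $O(|\Lambda|)$ units and nonzero parameters.

Divide every weight by $R$, and the biases of layer $i$ by $R^i$. All parameters now lie in $[-1,1]$. By homogeneity the output is $v_\delta/\Gamma$, where $\Gamma=R^{\ell+1}/\delta$. Add a layer with the two units $(\pm v_\delta/\Gamma)_+$, and then a layer with $\lceil\Gamma\rceil$ copies of each. The output weights $\pm\Gamma/\lceil\Gamma\rceil$ give exactly $v_\delta$. The depth is $\ell+2$, and the width and sparsity are $O(|\Lambda|+\Gamma)=O(\delta^{-(d+1)})$.
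\end{proof}

\section{Analysis of Quadrature Error}\label{app:quad}

We use Warren's theorem~\cite{War} in the form of \cite[Corollary~2.1]{GJ}: if $q\ge S$, then $q$ real polynomials of degree at most $k$ in $S$ variables take at most $(8ekq/S)^S$ sign vectors in $\{-1,0,1\}^q$. The suprema below are taken over Borel families with finitely many real parameters, so they are universally measurable.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Round each network to $\bar v=\eps\lfloor v/\eps\rfloor$. Let $\mathcal G$ be the class of functions $\kappa|\bar v-u^*|/(2M+1)$, which take values in $[0,1]$. Since $|v-\bar v|\le\eps$, it suffices to show that each of
\[
X=\sup_{g\in\mathcal G}(Qg-2Q_ng),\qquad Y=\sup_{g\in\mathcal G}(Q_ng-2Qg)
\]
exceeds $\eps$ with probability at most $n^{CLS}e^{-n\eps/3}$.

\emph{Counting.}
We claim that $\mathcal G$ has at most $n^{CLS}$ distinct restrictions to any $2n$ points. Pad all layers to width $W$. There are $O(n^3)$ parameter positions, so there are at most $n^{CS}$ choices of the depth and of the positions of the nonzero parameters. Fix one choice, and regard those parameters as variables.

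Suppose that the signs of all preactivations in the first $i-1$ layers are prescribed at the $2n$ points. Then the preactivations of layer $i$ at these points are at most $2nW$ fixed polynomials of degree at most $i$. Once all layers are prescribed, the values of $v$ are fixed polynomials of degree at most $L+1$. The values of $\bar v$ are then determined by the signs of $v-j\eps$ for the integers $|j|\le M/\eps+1$.

Each of these at most $L+1$ stages involves $O(n^2)$ polynomials of degree at most $n+1$. By Warren's theorem, each stage multiplies the number of cases by at most $n^{CS}$. This proves the claim.

\emph{Symmetrization.}
Let $Z_1,\dots,Z_n$ be the sample and $Z_1',\dots,Z_n'$ an independent copy. By Jensen's inequality and the symmetry between the two samples, both $\mathbb E\,e^{nX/3}$ and $\mathbb E\,e^{nY/3}$ are at most
\begin{equation}\label{eq:ghost}
\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\exp\frac{g(Z_i')-2g(Z_i)}3 .
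\end{equation}
This expectation is unchanged if each pair $(Z_i,Z_i')$ is swapped according to an independent fair coin. Condition on the unswapped points, and bound the supremum by the sum over the distinct restrictions of $\mathcal G$. The mean of each summand over the coins is a product of $n$ factors of the form
\[
\tfrac12\bigl(e^{(p-2q)/3}+e^{(q-2p)/3}\bigr)
=e^{-(p+q)/6}\cosh\frac{p-q}2
\le e^{-(p+q)/6+(p-q)^2/8}\le1,
\]
where $p,q\in[0,1]$. So \eqref{eq:ghost} is at most $n^{CLS}$, and Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALN} P.~Amorim, P.~G. LeFloch and W.~Neves. A geometric approach to error estimates for conservation laws posed on a spacetime. arXiv:1002.3137.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).
\bibitem{BL} M.~Ben-Artzi and P.~G. LeFloch. Well-posedness theory for geometry-compatible hyperbolic conservation laws on manifolds. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007). arXiv:math/0612846.
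\bibitem{CLL} J.~Cao, B.~Li and H.~Li. A neural network method for scalar conservation laws with convergence rates for shock waves. arXiv:2604.27458.
\bibitem{DMM} T.~De Ryck, S.~Mishra and R.~Molinaro. wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.} 62 (2024). arXiv:2207.08483.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995).
\bibitem{Hau} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Inform. and Comput.} 100 (1992).
\bibitem{HLXZ} J.~He, L.~Li, J.~Xu and C.~Zheng. ReLU deep neural networks and linear finite elements. arXiv:1807.03973.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
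\bibitem{HK} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.
\bibitem{Kru} S.~N. Kru\v{z}kov. First order quasilinear equations in several independent variables. \emph{Math. USSR-Sb.} 10 (1970).
\bibitem{Kuz} N.~N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.} 16 (1976).
\bibitem{LNO} P.~G. LeFloch, W.~Neves and B.~Okutmustur. Hyperbolic conservation laws on manifolds. Error estimate for finite volume schemes. arXiv:0807.4640.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.
\bibitem{STZ} L.~Shi, X.~T. Tong and H.~Zhou. Minimizing integrated local entropy violations with neural networks: $L_1$ stability and convergence for scalar conservation laws on manifolds. Later version of arXiv:2505.19036.
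\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{ZH} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742 (2018).
\bibitem{ZS} H.~Zhou and L.~Shi. Weak physics-informed neural networks for geometry compatible hyperbolic conservation laws on manifolds. arXiv:2505.19036, in the version with this title and the localized ReQU test family.
\end{thebibliography}

\end{document}
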